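# Nonstationary Laws of Large Numbers under Marginal Noise Bounds: Optimality of Recursive Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional mean drifts with a known, nonsummable bound $\delta_k$ on its increments and is observed with martingale-difference errors. Suppose the errors are restricted only through their marginal laws, by any fixed family of convex moment bounds. We prove that if some estimator tracks every such mean almost surely, then so does projected recursive averaging with deterministic steps, and we give a necessary and sufficient series test. The same holds for nonincreasing convergence rates that change no faster than the drift. For nonincreasing $\delta_k$ and bounded $p$-th moments, tracking is possible exactly when $\sum\delta_k^{\min(p,\,1+p/2)}<\infty$. For a constant mean, the arithmetic mean is minimax up to an absolute constant at every error probability up to $1/20$. The proofs turn any large deviation of a martingale into two indistinguishable processes with different means.

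## Contents

1. Introduction
2. Optimality of Recursive Averaging
3. Applications
4. Proofs

## 1 Introduction

In Monte Carlo optimization the decision changes while samples are being collected. Each observation $\zeta^k$ of an objective or a gradient therefore has its own conditional mean:

$$z^k=\mathbf E\{\zeta^k\mid\mathcal F_{k-1}\},\qquad \eta^k=\zeta^k-z^k. \tag{1}$$

Ermoliev and Norkin [7] estimate this moving mean by the recursion

$$\overline\zeta^{\,k}=\Pi_Z\big(\overline\zeta^{\,k-1}-\sigma_k(\overline\zeta^{\,k-1}-\zeta^k)\big), \tag{2}$$

where $\Pi_Z$ is the projection onto a closed convex set. For deterministic steps, and up to a shift of index, their nonstationary law of large numbers reads as follows.

**Theorem 1.1** ([7, Theorem 2.2]). *Let $1<p\le2$ and $\sup_k\mathbf E\|\eta^k\|^p<\infty$ in $R^d$. Suppose that $\sigma_k\in(0,1]$, $\sum\sigma_k=\infty$, $\sum\sigma_k^p<\infty$, and $\|z^{k+1}-z^k\|=o(\sigma_k)$ a.s. Then $\overline\zeta^{\,k}-\Pi_Zz^k\to0$ a.s.*

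For $p=2$ this covers drifts of order $k^{-a}$ only when $a>1/2$. Is that a weakness of the recursion, or a limit for all estimators?

Robust estimation suggests a weakness. The median of means [13] and Catoni's estimator [3] are far more reliable than averages (see [5]), and this persists under martingale dependence [17]. A recent result is the following.

**Theorem 1.2** (van Parys and Zwart [16]). *Let real observations have a constant conditional mean $z$ and satisfy $\mathbf E\{(\eta^k)^2\mid\mathcal F_{k-1}\}\le1$. For each $n$ and $t>0$ there is an estimator based on $n$ observations with $\mathbf P\{|\hat z-z|>t\}\le2(1+t^2)^{-n/2}$.*

The arithmetic mean guarantees only the order $1/(nt^2)$. However, Theorem 1.2 bounds a *conditional* moment, whereas Theorem 1.1 bounds an *unconditional* one. The unconditional form is natural when the size of the errors depends on a path that is itself controlled only in the mean.

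We show that this difference decides the question. Under any time-homogeneous family of convex bounds on the marginal laws of the errors, no estimator can track a drift that (2) cannot track.

Earlier work gives the following.

- Finite-time tracking bounds are proved in [2, 4]. Khodadadian [10] proves minimax optimality of a linear recursion for cumulative mean-square error in Gaussian models. Optimality of linear estimators up to constants is a classical theme for Gaussian noise [6].
- Nguyen et al. [14] show that the step condition $\sum\sigma_k^p<\infty$ is sharp among power steps under conditional moment bounds. Their counterexample concerns the recursion itself, with a fixed target.
- Lesigne and Volný [11] and Fan, Grama and Liu [8] find the worst large deviations of martingale sums under unconditional power and exponential moments. These are statements about the arithmetic mean only.
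- The closest lower bound for arbitrary algorithms is due to Aggarwal [1]. Under an unconditional $p$-th moment bound, a dynamic regret guarantee with failure probability $\alpha$ must contain the factor $\alpha^{-1/p}$.

Our lower bounds apply to all estimators and all convex marginal constraints, and they require no knowledge of the worst noise. We condition an arbitrary martingale on a large deviation, which gives it a drift, as in Doob's $h$-transform. We then insert random delays that make this drift exactly constant. Combined with Le Cam's two-point argument, this converts every lower bound for the arithmetic mean into a lower bound for all estimators.

Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2 Optimality of Recursive Averaging

Observations are integrable, adapted to a filtration $(\mathcal F_k)$, and take values in a separable real Hilbert space $H$. An *estimator* is a sequence of measurable functions $\hat z^k$ of $\zeta^1,\dots,\zeta^k$ and of an independent random seed.

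Fix a nonempty family $\mathcal Y$ of convex functions $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. Define

$$N(\xi)=\inf\{c>0:\ \mathbf E\,\Phi(\|\xi\|/c)\le1\ \text{ for all }\Phi\in\mathcal Y\},$$

and assume $0<N(1)<\infty$. Then $N$ is a norm that is monotone in $\|\xi\|$, and $N(\xi)\le1$ means that $\mathbf E\,\Phi(\|\xi\|)\le1$ for all $\Phi\in\mathcal Y$. Examples are the $L^p$ norms for $1\le p\le\infty$, Orlicz norms, and norms equivalent to weak $L^p$ for $p>1$.

The worst deviation probability of a sum is

$$\beta(n,t)=\sup\ \mathbf P\Big\{\max_{k\le n}|\eta^1+\dots+\eta^k|\ge nt\Big\}, \tag{3}$$

where the supremum is over real martingale differences with $N(\eta^k)\le1$.

Fix deterministic drift bounds $\delta_k\ge0$ and accuracies $r_k>0$ such that, for some $K\ge1$,

$$0\le r_{k-1}-r_k\le K\delta_k,\qquad \sum_k\delta_k/r_k=\infty. \tag{4}$$

The main case is $r_k\equiv1$, where (4) says only that $\sum\delta_k=\infty$. For an interval of integers $J=(a,b]$ with $a\ge1$, write $\delta(J)=\sum_{k\in J}\delta_k$.

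Call a process *admissible* if, for some a.s. finite random variable $L$,

$$\sup_kN(\eta^k)<\infty,\qquad \|z^k-z^{k-1}\|\le L\delta_k\quad(k\ge2).$$

**Theorem 2.1.** *Assume (4). The following statements are equivalent.*

*(a) Some estimator satisfies $\hat z^k-z^k=o(r_k)$ with positive probability for every real process that has $N(\eta^k)\le1$ and deterministic means $z^k\in[-1,1]$ with $|z^k-z^{k-1}|\le\delta_k$.*

*(b) There are deterministic $\sigma_k\in(0,1]$, with $\sigma_k\to0$ and $\sum\sigma_k=\infty$, such that recursion (2) satisfies*

$$\|\overline\zeta^{\,k}-\Pi_Zz^k\|=o(r_k)\quad a.s.$$

*for every $H$, every nonempty closed convex $Z\subseteq H$, and every admissible process.*

*(c) For every $\varepsilon>0$ and every sequence of disjoint intervals $J_j=(a_j,b_j]$ with $\delta(J_j)\ge\varepsilon r_{a_j}$,*

$$\sum_j\beta(b_j-a_j,\ \varepsilon r_{a_j})<\infty. \tag{5}$$

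The sequence $\delta_k$ need not be monotone. When (c) fails, every estimator fails with probability one on some scalar process with a deterministic mean.

There is also a finite-sample form, in which the lower bound uses only stationary ergodic noise.

**Theorem 2.2.** *Suppose that some estimator based on $n$ observations satisfies*

$$\mathbf P\{|\hat z-z|\ge t\}\le\alpha$$

*whenever $\zeta^k=z+\eta^k$, $z\in R$, and $(\eta^k)$ is a stationary ergodic sequence of real martingale differences with $N(\eta^k)\le1$. Then all $H$-valued martingale differences with $N(\eta^k)\le1$ satisfy*

$$\mathbf P\Big\{\Big\|\frac1n\sum_{k=1}^n\eta^k\Big\|\ge85\,t\Big\}\le32\,\alpha.$$

*If $\alpha\le1/20$, they also satisfy*

$$\mathbf P\Big\{\Big\|\frac1n\sum_{k=1}^n\eta^k\Big\|\ge12000\,t\Big\}\le\alpha.$$

The constants are not optimized. They do not depend on $n$, $\alpha$, $H$ or $\mathcal Y$.

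Test (5) can be made explicit. Suppose first that $\mathcal Y=\{\Phi\}$ and that $\Phi(x)/x^s$ is positive and nonincreasing on $(0,\infty)$ for some $s\ge2$. For real $n\ge1$ put

$$B(n,t)=\frac1{nt^2}\ \max_{t\sqrt n\le x\le tn}\ \frac{x^2}{\Phi(x)}. \tag{6}$$

**Corollary 2.1.** *For such $\Phi$, and under (4), statements (a)–(c) hold if*

$$\delta_k=o(r_k)\quad\text{and}\quad\sum_{k:\ 0<\delta_k\le r_k}\frac{\delta_k}{r_k}\,B\Big(\frac{r_k}{\delta_k},r_k\Big)<\infty. \tag{7}$$

*If $\delta_k$ is nonincreasing, (7) is also necessary. For $\Phi(x)=x^p$, condition (7) becomes*

$$\sum_k\frac{\delta_k^{\,p}}{r_k^{\,2p}}<\infty\quad(1\le p\le2),\qquad\qquad\sum_k\frac{\delta_k^{\,1+p/2}}{r_k^{\,1+3p/2}}<\infty\quad(p\ge2).$$

For $r_k\equiv1$ and $1<p\le2$ this is $\sum\delta_k^p<\infty$, exactly the range reached by Theorem 1.1. So for nonincreasing drift bounds, that theorem cannot be improved by any change of estimator. For $p>2$ the critical exponent is $1+p/2$.

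**Corollary 2.2.** *Let $N(\xi)=\sup_{p\ge2}p^{-1/\nu}(\mathbf E\|\xi\|^p)^{1/p}$ with $0<\nu\le\infty$. Let $r_k\equiv1$, and let $\delta_k$ be nonincreasing with $\sum\delta_k=\infty$. Then (a)–(c) hold if and only if*

$$\delta_k\,(\log k)^{1+2/\nu}\to0.$$

Thus the threshold is $1/\log k$ for bounded errors, $1/\log^2k$ for sub-Gaussian marginals, and $1/\log^3k$ for subexponential marginals.

**Remark 2.1.** Optimality here is in the worst case over the noise class. The steps in (b) depend on $\delta$, $r$ and $\mathcal Y$. Condition (4) excludes almost sure rates for a constant mean, and we make no claim about them.

## 3 Applications

**Example 3.1. Averaging along an optimization path.** Suppose the tracked quantity is a Lipschitz function of the current decision, and the decision moves by $O(k^{-a})$ per step, where $0<a\le1$. This situation arises in gradient averaging and in the minimization of risk functions [7, Examples 3.4 and 3.5].

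Assume that only this drift bound and a bound on $\mathbf E\|\eta^k\|^p$ are known. The sequences $\delta_k=k^{-a}$ and $r_k=k^{-b}$, $b\ge0$, satisfy (4). By Corollary 2.1, the error $o(k^{-b})$ can be guaranteed almost surely if and only if

$$b<\frac{ap-1}{2p}\quad(1\le p\le2),\qquad\qquad b<\frac{a(p+2)-2}{3p+2}\quad(p\ge2).$$

For bounded variances and $a=1$, the critical exponent is $1/4$.

**Example 3.2. Conditional moments.** Theorem 2.1 has no analogue for conditional bounds, as the standard median-of-means argument [13, 5] shows. Let the observations be real, let $\mathbf E\{|\eta^k|^p\mid\mathcal F_{k-1}\}\le C$ for some $p>1$, and let $\delta_k=o(1/\log k)$.

At time $k$, divide the latest observations into $m_k=\lceil16\log k\rceil$ groups of length $l_k$, and take the median of the group means. Let $l_k\to\infty$ so slowly that the total drift over these groups tends to zero.

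Fix $\varepsilon>0$. For large $k$, the mean error of each group exceeds $\varepsilon$ in modulus with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, half of the groups do so with probability at most $e^{-m_k/8}\le k^{-2}$. Hence the median tracks $z^k$ almost surely.

With bounded conditional variances one can therefore track every drift $o(1/\log k)$. With bounded unconditional variances, no estimator can track all drifts bounded by $k^{-1/2}$.

**Example 3.3. Moving minimizers.** Let $F_k$ be deterministic functions on $R^d$ that are $\mu$-strongly convex and have $\Lambda$-Lipschitz gradients. Suppose their minimizers $x_k^*$ over a closed convex set $X$ satisfy $\|x_k^*-x_{k-1}^*\|\le L\delta_k$. At step $k$ one observes $\nabla F_k(x^{k-1})-\eta^k$, where the $\eta^k$ are martingale differences with $\sup_kN(\eta^k)<\infty$. Assume (4).

If (c) holds, the projected stochastic gradient method with the steps of Theorem 2.1 satisfies $\|x^k-x_k^*\|=o(r_k)$ a.s. Indeed, the proof of (c)$\Rightarrow$(b) uses only properties (i)–(iii) listed there. They hold for $\Psi_k(x)=x-\sigma_k\nabla F_k(x)$ and $w^k=x_k^*$ once $\sigma_k\le1/\Lambda$.

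If (c) fails, no method using one gradient observation per step has this guarantee. For $F_k(x)=(x-z^k)^2/2$ on $X=[-1,1]$, the observation is $x^{k-1}-\zeta^k$, so any such method is an estimator in the sense of (a). In particular, clipping, normalization and momentum cannot enlarge the set of trackable drift bounds.

## 4 Proofs

The first lemma is the main step.

**Lemma 4.1.** *Let $n\ge1$, $t>0$ and $h=t/30$. There are real sequences $(X_i^0)_{i\in\mathbb Z}$ and $(X_i^1)_{i\in\mathbb Z}$ on one probability space with the following properties. Each of the sequences $X_i^0$ and $X_i^1-h$ is stationary and ergodic, is a martingale-difference sequence in its own filtration, and has $N$-norm at most one. Moreover,*

$$\mathbf P\{X_i^0=X_i^1\text{ for }1\le i\le n\}\ge\beta(n,t)/8.$$

**Proof.** Write $\beta=\beta(n,t)$. If $\beta=0$, take constant sequences. Otherwise put

$$x=nt,\qquad g=t/15,\qquad m=4n,\qquad\lambda=\frac{3n}{3n+1}.$$

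*Step 1: conditioning.* Choose a real martingale $(S_k,\mathcal G_k)_{0\le k\le n}$ with $S_0=0$ and differences $\xi_k$ such that $N(\xi_k)\le1$ and $\mathbf P\{\max_k|S_k|\ge x\}\ge\lambda\beta$. Stop it when $|S_k|$ first reaches $x$. This does not increase any $|\xi_k|$.

After a change of sign if necessary, the event $A=\{S_n\ge x\}$ has probability at least $\lambda\beta/2$. On $A$ we have $S_k>-x$ for all $k$. Put $\mathbf Q=\mathbf P(\cdot\mid A)$, and choose finite $\mathcal G_{k-1}$-measurable versions of

$$d_k=\mathbf E_{\mathbf Q}\{\xi_k\mid\mathcal G_{k-1}\}.$$

*Step 2: random delays.* Let $U_1,\dots,U_n$ be independent uniform variables, independent of $\mathcal G_n$. They have these properties under both $\mathbf P$ and $\mathbf Q$.

If $d_k<g$, set $G_k=0$ and $\pi_k=0$. If $d_k\ge g$, use $U_k$ to generate a geometric variable $G_k\in\{1,2,\dots\}$ with success probability $\pi_k=g/d_k$. Define $T_0=0$, $T_k=G_1+\dots+G_k$, and

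$$Y_i=\sum_{k=1}^n\xi_k\,\mathbf 1\{T_{k-1}<i=T_k\},\qquad i\ge1.$$

Thus differences with small drift are omitted, and each of the others appears after a run of zeros.

We claim that for every bounded Borel function $f$, with $F=f(Y_1,\dots,Y_{i-1})$,

$$\mathbf E_{\mathbf P}[FY_i]=0,\qquad\mathbf E_{\mathbf Q}[FY_i]=g\,\mathbf E_{\mathbf Q}[F\,\mathbf 1\{i\le T_n\}]. \tag{8}$$

Let $\mathcal H_{k-1}=\mathcal G_{k-1}\vee\sigma(U_1,\dots,U_{k-1})$ and $I_k=\{T_{k-1}<i\le T_k\}$. On $I_k$, the values $Y_1,\dots,Y_{i-1}$ involve only the terms with indices below $k$. So on $I_k$ the variable $F$ coincides with a bounded $\mathcal H_{k-1}$-measurable variable.

Let $\mathbf R$ be either $\mathbf P$ or $\mathbf Q$. Given $\mathcal H_{k-1}$, the variables $G_k$ and $\xi_k$ are independent under $\mathbf R$, and $\xi_k$ has mean $\mathbf E_{\mathbf R}\{\xi_k\mid\mathcal G_{k-1}\}$. The geometric law gives

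$$\mathbf R\{T_{k-1}<i=T_k\mid\mathcal H_{k-1}\}=\pi_k\,\mathbf R\{I_k\mid\mathcal H_{k-1}\}.$$

Consequently,

$$\mathbf E_{\mathbf R}[FY_i\mathbf 1_{I_k}]=\mathbf E_{\mathbf R}\big[F\,\pi_k\,\mathbf E_{\mathbf R}\{\xi_k\mid\mathcal G_{k-1}\}\,\mathbf 1_{I_k}\big].$$

Under $\mathbf P$ the inner expectation is zero. Under $\mathbf Q$ it equals $d_k$, and $\pi_kd_k=g$ on $I_k$. The events $I_k$ partition $\{i\le T_n\}$, and $Y_i=0$ when $i>T_n$. Summing over $k$ proves (8).

*Step 3: the drift lasts long enough.* Let

$$W=\sum_{k=1}^n\xi_k\mathbf 1\{T_k\le m\}.$$

The terms with $d_k\ge g$ add up to $Y_1+\dots+Y_m$, whose $\mathbf Q$-mean is at most $mg$ by (8). If $d_k<g$, then $T_k=T_{k-1}$. The event $\{d_k<g,\ T_k\le m\}$ therefore belongs to $\mathcal H_{k-1}$, and $\xi_k$ contributes at most $g$ to the $\mathbf Q$-mean on it. Hence

$$\mathbf E_{\mathbf Q}W\le(m+n)g=x/3.$$

Since $T_k$ is nondecreasing, $W$ is one of the sums $S_0,\dots,S_n$. On $A$ we thus have $W\ge-x$, and $W=S_n\ge x$ if $T_n\le m$. It follows that $x\,(1-2\mathbf Q\{T_n>m\})\le x/3$, that is,

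$$\mathbf Q\{T_n>m\}\ge1/3. \tag{9}$$

*Step 4: the second process.* From now on we work under $\mathbf P$. Put

$$A_i=A\cap\{i\le T_n\},\qquad Y_i'=g+(Y_i-g)\mathbf 1_{A_i}.$$

On $A_i$ the sequences $Y$ and $Y'$ agree up to time $i$. By (8),

$$\mathbf E[f(Y_1',\dots,Y_{i-1}')(Y_i'-g)]=\mathbf P(A)\,\mathbf E_{\mathbf Q}[F(Y_i-g)\mathbf 1\{i\le T_n\}]=0.$$

So $Y_i$ and $Y_i'-g$ are both martingale-difference sequences in their own filtrations. By (9), $Y$ and $Y'$ agree up to time $m$ with probability at least $\lambda\beta/6$.

Taking $f=1$ gives $\mathbf E[Y_i\mathbf 1_{A_i}]=g\,\mathbf P(A_i)$. By Jensen's inequality, $\Phi(g)\mathbf P(A_i)\le\mathbf E\,\Phi(|Y_i|)$ for each $\Phi\in\mathcal Y$. Convexity then yields

$$\mathbf E\,\Phi(|Y_i'-g|/2)\le\tfrac12\mathbf E\,\Phi(|Y_i|)+\tfrac12\Phi(g)\mathbf P(A_i)\le\mathbf E\,\Phi(|Y_i|). \tag{10}$$

Each $\xi_k$ appears in $Y$ at most once, so

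$$\sum_{i=1}^m\mathbf E\,\Phi(|Y_i|)\le\sum_{k=1}^n\mathbf E\,\Phi(|\xi_k|)\le n. \tag{11}$$

*Step 5: stationarity.* Concatenate independent copies of the block $(Y_i/2,Y_i'/2)_{i\le m}$ into a two-sided sequence. Shift it by an independent uniform element of $\{0,\dots,m-1\}$, and call the result $(X_i^0,X_i^1)$.

This sequence is stationary and ergodic, being a factor of a tower of height $m$ over a Bernoulli shift. Since $h=g/2$, the sequences $X_i^0$ and $X_i^1-h$ are martingale differences given the shift, and hence also in their own filtrations. By (10) and (11), their $\Phi$-moments are at most $n/m\le1$.

The window $\{1,\dots,n\}$ lies within one block with probability $(3n+1)/(4n)$. The probability of agreement on this window is therefore at least

$$\frac{3n+1}{4n}\cdot\frac{\lambda\beta}6=\frac\beta8.\qquad\square$$

The next lemma handles both the projection and the dimension. It adapts the reduction to two dimensions of Kallenberg and Sztencel [9].

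**Lemma 4.2.** *Let $\xi_1,\dots,\xi_n$ be $H$-valued martingale differences with $N(\xi_k)\le1$. Let $y_k$ be adapted with $y_0=0$. Suppose that*

$$\|y_k\|\le\|u_k+\xi_k\|,\qquad\|u_k\|\le\|y_{k-1}\|,$$

*where $u_k$ is $\mathcal F_{k-1}$-measurable. Then $\mathbf P\{\max_k\|y_k\|\ge\sqrt2\,nt\}\le2\beta(n,t)$.*

**Proof.** We construct a martingale $M_k$ in $R^2$ with $M_0=0$ and $|M_k|\ge\|y_k\|$. If $M_{k-1}\ne0$, put

$$e_k=\frac{M_{k-1}}{|M_{k-1}|},\qquad c_k=\frac{\langle u_k,\xi_k\rangle}{|M_{k-1}|}.$$

Otherwise $u_k=0$, and we put $e_k=(1,0)$ and $c_k=0$. By induction, $|c_k|\le\|\xi_k\|$.

Let $\epsilon_k$ be independent symmetric signs, independent of everything else, and let $e_k^\perp$ be $e_k$ rotated by a right angle. Define

$$M_k=M_{k-1}+c_ke_k+\epsilon_k\big(\|\xi_k\|^2-c_k^2\big)^{1/2}e_k^\perp.$$

This increment has conditional mean zero and length $\|\xi_k\|$. Moreover,

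$$|M_k|^2=|M_{k-1}|^2+2\langle u_k,\xi_k\rangle+\|\xi_k\|^2\ge\|u_k+\xi_k\|^2\ge\|y_k\|^2.$$

Apply (3) to each coordinate of $M$. $\square$

**Proof of Theorem 2.1.** For (b)$\Rightarrow$(a), take $Z=H=R$.

*(a)$\Rightarrow$(c).* Suppose (5) diverges for some $\varepsilon$ and intervals $J_j$, listed in increasing order. Decreasing $\varepsilon$ preserves divergence, so we may assume $\varepsilon r_1\le1$. Put

$$n_j=b_j-a_j,\qquad t_j=\varepsilon r_{a_j},\qquad h_j=t_j/30.$$

Take independent pairs $(X^{j,0},X^{j,1})$ from Lemma 4.1 with parameters $(n_j,t_j)$. Let $O_j$ be the event that the two sequences of the $j$-th pair agree on $\{1,\dots,n_j\}$.

For each binary sequence $\omega$ we define a process. Start with $\zeta^1=z^1=0$, and put $\zeta^k=z^k=z^{k-1}$ outside the intervals. Let $s_j=-1$ if $z^{a_j}>0$, and $s_j=1$ otherwise. For $k\in J_j$ put $\lambda_k=\delta((a_j,k])/\delta(J_j)$ and

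$$\zeta^k=z^{a_j}+s_j\lambda_kX^{j,\omega_j}_{k-a_j},\qquad z^k=z^{a_j}+s_j\lambda_k\omega_jh_j.$$

For fixed $\omega$, the means are deterministic and lie in $[-1,1]$. Their increments are at most $\delta_k$, because $h_j\le\delta(J_j)$. The errors are martingale differences with $N(\eta^k)\le1$. So each of these processes belongs to the class in (a).

Now let the $\omega_j$ be independent fair bits, and fix any estimator. Let $\mathcal A_j$ be generated by the seed, the first $j$ bits and the first $j$ pairs. Put

$$D_j=\{|\hat z^{b_j}-z^{b_j}|\ge h_j/2\}\in\mathcal A_j.$$

On $O_j$, changing $\omega_j$ leaves $\hat z^{b_j}$ unchanged and moves $z^{b_j}$ by $h_j$. Therefore

$$\mathbf P\{D_j\mid\mathcal A_{j-1}\}\ge\tfrac12\mathbf P(O_j)\ge\beta(n_j,t_j)/16.$$

By Lévy's conditional Borel–Cantelli lemma, infinitely many $D_j$ occur almost surely. By Fubini's theorem, this remains true for some fixed $\omega$. Since $r_{b_j}\le r_{a_j}$, the corresponding process satisfies

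$$\limsup_k|\hat z^k-z^k|/r_k\ge\varepsilon/60\quad\text{a.s.}$$

Hence (a) fails.

*(c)$\Rightarrow$(b).* We begin with three observations.

First, a single difference with values $\pm c_0$, where $c_0=1/N(1)$, shows that

$$\beta(n,t)=1\quad\text{if }nt\le c_0. \tag{12}$$

Applying (c) to intervals of length one, with small $\varepsilon$, gives $\delta_k=o(r_{k-1})$. By (4), also $\delta_k=o(r_k)$.

Second, for every $a$,

$$\sum_{k>a}\delta_k>r_a/(2K). \tag{13}$$

Otherwise (4) would give $r_k\ge r_a/2$ for all $k$, and then $\sum\delta_k/r_k$ would converge.

Third, let $\tau(\varepsilon,m)$ be the supremum of the sums (5) over finite families as in (c) with all $a_j\ge m$. Then $\tau(\varepsilon,m)\to0$ as $m\to\infty$. Otherwise we could join successive disjoint finite families into one with a divergent sum.

We now choose the steps. Fix $l_0$ with $2^{-l_0}\le1/(2K)$, and choose strictly increasing $m_l$, $l\ge l_0$, with $\tau(2^{-l},m_l)\le2^{-l}$. Put $a_1=m_{l_0}$. If $a_j\in[m_l,m_{l+1})$, put $t_j=2^{-l}r_{a_j}$, and let $a_{j+1}$ be the least $b$ with $\delta((a_j,b])\ge t_j$. It exists by (13).

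Write $J_j=(a_j,a_{j+1}]$ and $n_j=a_{j+1}-a_j$. The choice of $m_l$, the inequality $\delta(J_j)\le t_j+\delta_{a_{j+1}}$ and (4) give

$$\sum_j\beta(n_j,t_j)<\infty,\qquad t_j\le\delta(J_j)=o(r_{a_j}),\qquad r_{a_{j+1}}/r_{a_j}\to1. \tag{14}$$

Since $t_j\to0$, (12) and (14) force $n_j\to\infty$. Set $\sigma_k=1/n_j$ on $J_j$, and $\sigma_k=1$ for $k\le a_1$. Then $\sigma_k\to0$ and $\sum\sigma_k=\infty$.

Recursion (2) has the form

$$\overline\zeta^{\,k}=\Pi_Z\big(\Psi_k(\overline\zeta^{\,k-1})+\sigma_k\eta^k\big),\qquad\Psi_k(x)=x-\sigma_k(x-z^k).$$

With $w^k=\Pi_Zz^k$ and $\mu=1$, the following properties hold. We need them only for large $k$.

(i) The map $\Psi_k$ is $\mathcal F_{k-1}$-measurable and $(1-\mu\sigma_k)$-Lipschitz.

(ii) $\Pi_Z\Psi_k(w^k)=w^k$.

(iii) $\|w^k-w^{k-1}\|\le L\delta_k$.

On $J_j$, run the noiseless recursion $v^k=\Pi_Z\Psi_k(v^{k-1})$ from $v^{a_j}=\overline\zeta^{\,a_j}$. Since the projection is nonexpansive,

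$$\|\overline\zeta^{\,k}-v^k\|\le\big\|\Psi_k(\overline\zeta^{\,k-1})-\Psi_k(v^{k-1})+\eta^k/n_j\big\|.$$

Choose $C>0$ with $N(\eta^k)\le C$ for all $k$. By (i), Lemma 4.2 applies to $n_j(\overline\zeta^{\,k}-v^k)/C$ and gives

$$\mathbf P\Big\{\max_{k\in J_j}\|\overline\zeta^{\,k}-v^k\|\ge\sqrt2\,Ct_j\Big\}\le2\beta(n_j,t_j).$$

By (14), almost surely only finitely many of these events occur. Properties (i)–(iii) also give

$$\|v^k-w^k\|\le(1-\mu/n_j)\|v^{k-1}-w^{k-1}\|+L\delta_k.$$

Put $E_k=\|\overline\zeta^{\,k}-w^k\|$. Almost surely, for all large $j$ and all $k\in J_j$,

$$E_k\le(1-\mu/n_j)^{k-a_j}E_{a_j}+L\delta(J_j)+\sqrt2\,Ct_j. \tag{15}$$

By (14), the ratios $\rho_j=E_{a_j}/r_{a_j}$ satisfy

$$\rho_{j+1}\le(e^{-\mu}+o(1))\rho_j+o(1).$$

Hence $\rho_j\to0$. Now (14) and (15) give $E_k=o(r_k)$ along the whole sequence. $\square$

**Proof of Theorem 2.2.** Apply Lemma 4.1 with $60t$ in place of $t$, so that $h=2t$. Run the estimator on both sequences with the same seed. When the samples agree, at least one of the two errors is $t$ or more. Hence

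$$\beta(n,60t)\le16\alpha.$$

Lemma 4.2, applied to the partial sums, gives the first assertion, because $60\sqrt2<85$.

For the second assertion we use the inequality

$$1-\beta(n,s)\le\big(1-\beta(n,2ms)\big)^m,\qquad m=1,2,\dots \tag{16}$$

To prove it, concatenate $m$ independent copies of a sequence allowed in (3). If a partial sum within one copy reaches $2mns$ in modulus, then a partial sum of the concatenation reaches $mns$. Stop the concatenation when it first reaches $mns$ in modulus, and average its differences in consecutive groups of $m$. This produces $n$ martingale differences of $N$-norm at most one, whose sum has modulus at least $ns$ on that event. Taking the supremum proves (16).

Take $m=66$ and $s=60t$. For $\alpha\le1/20$,

$$66\,\beta(n,7920t)\le-\log(1-16\alpha)\le33\alpha.$$

Since $7920\sqrt2<12000$, Lemma 4.2 completes the proof. $\square$

The corollaries require estimates of $\beta$. These follow the truncation and rare-event methods of [11, 8]. We use Doob's maximal inequality and the bound

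$$\|S_n\|_q^2\le(q-1)\sum_{k=1}^n\|\eta^k\|_q^2,\qquad q\ge2, \tag{17}$$

for sums $S_n$ of real martingale differences [15].

**Proof of Corollary 2.1.** We first show that, with positive constants depending only on $s$,

$$c_s\min\{1,B(n,t)\}\le\beta(n,t)\le C_sB(n,t). \tag{18}$$

Write $B=B(n,t)$, and let $\mathbf E\,\Phi(|\eta|)\le1$. Monotonicity of $\Phi(x)/x^s$, definition (6), and monotonicity of $\Phi(x)/x$ give, respectively,

$$\mathbf E|\eta|^s\mathbf 1\{|\eta|\le t\sqrt n\}\le(t\sqrt n)^sB,$$

$$\mathbf E\,\eta^2\mathbf 1\{t\sqrt n<|\eta|\le tn\}\le nt^2B,\qquad\mathbf E|\eta|\mathbf 1\{|\eta|>tn\}\le tB.$$

Split each difference into these three parts and center each part conditionally. Centering at most doubles any $L^q$ norm. Apply Doob's inequality to the three martingales with exponents $s$, $2$ and $1$, using (17) for the first two. Each reaches $nt/3$ in modulus with probability at most $C_sB$. This proves the upper bound.

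For the lower bound, fix $x\in[t\sqrt n,tn]$ and put $\pi=nt^2/x^2\le1$. Let $\xi_k$ be independent, equal to $\pm2x$ with probability $\pi/2$ each, and zero otherwise. Their sum $W$ satisfies

$$\mathbf EW^2=4n^2t^2,\qquad\mathbf EW^4\le4x^2\,\mathbf EW^2+3(\mathbf EW^2)^2\le4(\mathbf EW^2)^2.$$

By the Paley–Zygmund inequality, $\mathbf P\{|W|\ge nt\}\ge1/8$. Multiply all $\xi_k$ by the indicator of one independent event of probability $\min\{1,1/(\pi\Phi(2x))\}$. The resulting differences have $N$-norm at most one. Use $\Phi(2x)\le2^s\Phi(x)$ and maximize over $x$ to obtain (18).

Next we record the regularity of $B$. It is nonincreasing in $n$. Indeed, when $n$ is replaced by $n'>n$, a point $x\le tn$ gives a smaller value in (6), and a point $x\in[tn,tn']$ gives at most

$$\frac{x}{t\Phi(x)}\le\frac n{\Phi(tn)}\le B(n,t).$$

The representation

$$B(n,t)=\max_{1\le m\le n}\frac n{m\,\Phi(nt/\sqrt m)}\qquad(m\text{ real})$$

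shows that $B$ is also nonincreasing in $t$, and that

$$B(\lambda n,\lambda t)\ge\lambda^{-2s}B(n,t),\qquad\lambda\ge1. \tag{19}$$

Put $u_k=\delta_k/r_k$ and assume (7). Let $J=(a,b]$ have length $n$ and satisfy $\delta(J)\ge\varepsilon r_a$, with $a$ so large that $u_k\le1$ on $J$. Then $\sum_Ju_k\ge\varepsilon$, and the indices with $u_k\ge\varepsilon/(2n)$ contribute at least $\varepsilon/2$ to this sum.

For these indices, monotonicity and (19) give $B(n,\varepsilon r_a)\le C\,B(1/u_k,r_k)$, with $C$ depending only on $s$ and $\varepsilon$. Multiplying by $u_k$ and summing, we get

$$B(n,\varepsilon r_a)\le\frac{2C}{\varepsilon}\sum_{k\in J,\ u_k>0}u_kB(1/u_k,r_k).$$

Summation over disjoint intervals and (18) prove (c).

Conversely, assume (c) and let $\delta_k$ be nonincreasing. We have already shown that $u_k\to0$. Put $\varepsilon=1/(8K)$. Using (13), form consecutive shortest intervals $J_j=(a_j,a_{j+1}]$, of lengths $n_j$, with $\delta(J_j)\ge t_j=\varepsilon r_{a_j}$.

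For large $j$ we have $\delta(J_j)\le2t_j$, and hence $r_{a_{j+1}}\ge\frac34r_{a_j}$. For $k\in J_{j+1}$ it follows that

$$r_k\ge r_{a_j}/2\ge t_j,\qquad\delta_k\le2t_j/n_j,\qquad u_k\le1/n_j.$$

Also $\sum_{J_{j+1}}u_k\le4\varepsilon\le1$. Therefore the part of series (7) over $J_{j+1}$ is at most $B(n_j,t_j)$. These bounds are summable by (c) and (18).

Finally, for $\Phi(x)=x^p$ formula (6) gives $B(n,t)=t^{-p}n^{-\gamma}$, where $\gamma=\min(p-1,p/2)$. The terms of (7) are then $u_k^{1+\gamma}r_k^{-p}$. Summability of these terms over all $k$ already implies $u_k\to0$, since $r_k\le r_1$. $\square$

**Proof of Corollary 2.2.** Put $\kappa=(1+2/\nu)^{-1}$ and $q=(nt^2)^\kappa$. We claim that for $q$ large enough,

$$e^{-Cq}\le\beta(n,t)\le e^{-cq}, \tag{20}$$

where the lower bound also requires $t$ to be below a small absolute constant. The constants $c,C>0$ depend only on $\nu$.

By (17) and Doob's inequality,

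$$\beta(n,t)\le\big(p^{1/(2\kappa)}/(t\sqrt n)\big)^p,\qquad p\ge2.$$

The choice $p=(nt^2/e^2)^\kappa$ gives the upper bound.

For the lower bound take $\eta^k=q^{1/\nu}\mathbf 1_D\,\epsilon_k$, where the $\epsilon_k$ are independent symmetric signs and $D$ is an independent event of probability $e^{-q/\nu}$. The inequality $ye^{-y}\le1$ gives $N(\eta^k)\le1$. There are absolute constants $c_1,C_1>0$ such that

$$\mathbf P\Big\{\sum_{k\le n}\epsilon_k\ge y\sqrt n\Big\}\ge e^{-C_1y^2}\qquad\text{for }1\le y\le c_1\sqrt n$$

(see [12]). Taking $y=t\sqrt n\,q^{-1/\nu}=\sqrt q$ proves (20).

Suppose that $\delta_k(\log k)^{1/\kappa}\to0$. An interval $(a,b]$ with drift at least $\varepsilon$ has length at least $\varepsilon/\delta_a$. By (20), its term in (5) is at most $a^{-2}$ for large $a$. Disjoint intervals have distinct left endpoints, so (c) holds.

Otherwise $\delta_k\ge c_2(\log k)^{-1/\kappa}$ for some $c_2>0$ and infinitely many $k$. Choose such $k$ so that the intervals $(k/2,k]$ are disjoint. For large $k$, each contains at least $k/(4n)$ disjoint intervals of length

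$$n=\lceil\varepsilon c_2^{-1}(\log k)^{1/\kappa}\rceil,$$

and each of these has drift at least $\varepsilon$. If $\varepsilon$ is small enough, (20) gives $\beta(n,\varepsilon)\ge k^{-1/2}$ for large $k$. Hence (5) diverges. $\square$
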